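# How Much Can More Kernels Help? The Best p-norm Multi Kernel Learning Bound and One-Way Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

The analysis of OBSCURE, the $p$-norm Multi Kernel Learning (MKL) algorithm of Orabona, Jie and Caputo, suggests that training can need fewer updates as kernels are added. On separable data its guarantee is governed by $qF^{2/q}\|\bar u\|_{2,p}^2$, where $F$ is the number of kernels, $q$ is the exponent dual to $p$, and $\bar u$ is a separator. The known limits on single-kernel embeddings do not say how small this quantity can be made, because they vanish as $F$ grows.

We determine its best worst-case value on any finite concept class, over all $p$ and all families of bounded kernels fixed in advance. We prove that 1) for binary labels it equals, up to universal constants, the public-coin one-way communication complexity $D$ of the class, and for $M$ labels it is within a factor $O(\log M)$ of a pairwise version of $D$; 2) no strongly convex regularizer that learns kernel weights brings the corresponding guarantee below order $D/\log^2(2D)$; 3) general strongly convex functions of the block norms reach order $\sqrt D$ on some classes, and never less. For thresholds on $n$ points we find the optimal bound, up to constants, for every $F$ and $p$. It starts to improve only after about $\log n$ kernels. For step sizes $O(F^{-2/q})$, the $p$-norm lower bounds also hold for the actual number of updates of the online stage.

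## 1. Introduction

A learner that has several descriptions of its data can build one kernel for each and learn how to combine them. Orabona, Jie and Caputo [19] do this with the strongly convex regularizer $\|\bar w\|_{2,p}^2$, $1<p\le2$. Their algorithm, OBSCURE, runs an online stage followed by a batch stage. When a vector $\bar u$ separates the training set, they bound the number of updates of the online stage, with step size $\eta$, by

$$2q\,(1/\eta+F^{2/q})\,\|\bar u\|_{2,p}^2 .$$

A new kernel cannot increase the norm of the best separator, and $F^{2/q}$ grows very slowly when $p$ is near 1. This is the basis of their claim that more kernels give faster convergence. They also suggest, from their experiments, that better regularizers may exist.

We ask how far these two directions can go. For a single labeling the question is trivial, since one kernel can encode the labels. So we fix a class $\mathcal C$ of possible labelings. The designer knows $\mathcal C$ and chooses any number of kernels and any regularizer. The labeling is chosen afterwards.

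The answer is given by a game that does not mention kernels. One player knows the labeling, the other holds a point, and the first must send one message from which the second recovers the label. Let $D(\mathcal C)$ be the number of bits needed when the players share random coins. For binary classes, we show that the best bound OBSCURE can have is of order $D(\mathcal C)$. Other strongly convex ways of learning kernel weights gain at most two logarithmic factors. Strongly convex regularizers that depend only on the block norms, but do not learn weights, can gain a square root, and this exponent is exact.

### 1.1. Margins, Kernels and Communication

For one kernel, the best bound is the squared margin complexity of the class. Its study goes back to Ben-David, Eiron and Simon [5]. Forster et al. [9] determined it for thresholds, and Linial and Shraibman [16] characterized it through discrepancy. By summing the kernels, these lower bounds transfer to MKL at a loss of up to a factor $F$. The Littlestone dimension [17] gives a lower bound for every $F$, but it does not distinguish MKL from any other online learner. We are not aware of an earlier lower bound for arbitrarily many kernels that does. Ours can be exponentially larger than both (Section 4.3).

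The closest earlier idea is due to Kremer, Nisan and Ron [15]. They showed that estimating the inner product of an $\ell_1$-bounded and an $\ell_\infty$-bounded vector is complete for one-way communication. Our construction of kernels from a protocol is their reduction, with a suitable choice of $p$. In the other direction, sampling coordinates costs $\log F$ bits per sample, which is unbounded here. Removing this cost is short for the $p$-norm. For an arbitrary regularizer it is the main technical work of the paper.

For total binary classes, Feldman and Xiao [8], building on [4], showed that $D(\mathcal C)$ is also the order of the sample complexity of learning with pure differential privacy. More recently, Hu et al. [13] studied the communication needed by features that serve a whole class, and Ashlagi et al. [2] studied which margin classes embed in Banach spaces. Mirror descent with an unrestricted regularizer is essentially optimal for online linear optimization [10, 21]. Our results imply that regularizers of the MKL type have no such universality for classification, even with a free choice of kernels.

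Section 2 defines the quantities we compare. Section 3 states the general results, and Section 4 examines three concept classes. All proofs are in the Appendix.

## 2. The Convergence Bound of p-norm MKL

### 2.1. Definitions

**Notations.** The domain $\mathbb X$ is finite and $\mathbb Y=\{1,\dots,M\}$, $M\ge2$. A bar denotes a vector made of $F$ blocks, $\bar w=[w^1,\dots,w^F]$. The Euclidean norm of a block is $\|w^j\|$, and $\|\bar w\|_{2,p}=(\sum_j\|w^j\|^p)^{1/p}$. Throughout, $1<p\le2$ and $1/p+1/q=1$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants.

**Concepts.** A concept $c$ is a labeling of a nonempty subset of $\mathbb X$, which we also view as a training set. It is *total* if it labels all of $\mathbb X$. A class $\mathcal C$ is a nonempty set of concepts.

**Kernels and separators.** A family of $F$ kernels is given by joint feature maps $\phi^j(x,y)$ with $\|\phi^j(x,y)\|\le1$. Since $\mathbb X$ is finite, we take the feature spaces to be finite dimensional. Let $\mathcal Z$ be the set of all vectors $\bar z=\bar\phi(x,y)-\bar\phi(x,y')$, and let $\mathcal Z_c$ contain those with $y=c(x)\ne y'$. A vector $\bar u$ *separates* $c$ if $\bar u\cdot\bar z\ge1$ on $\mathcal Z_c$, that is, if its multiclass hinge loss is zero. In binary examples we use labels $\pm1$ and maps $\phi^j(x,y)=y\,\phi'^j(x)/2$, so that $\mathcal Z_c$ consists of the vectors $c(x)\bar\phi'(x)$.

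**One-way communication.** Alice holds $c\in\mathcal C$. Bob holds a point $x$ labeled by $c$, and two distinct labels, one of which is $c(x)$. They share random coins, and Alice sends one $b$-bit message. On every input, Bob must name $c(x)$ with probability at least $2/3$. We denote the least such $b\ge1$ by $D(\mathcal C)$. For $M=2$ this is the usual public-coin one-way complexity of evaluating $c(x)$.

### 2.2. The bound and the number of updates

Define

$$B_p(c,\bar\phi)=qF^{2/q}\min\{\|\bar u\|_{2,p}^2:\ \bar u\text{ separates }c\},$$

with value $\infty$ if there is no separator. The best bounds for a class are

$$B_{F,p}(\mathcal C)=\inf_{\phi^1,\dots,\phi^F}\ \max_{c\in\mathcal C}B_p(c,\bar\phi),\qquad B(\mathcal C)=\inf_{F,p}B_{F,p}(\mathcal C).$$

For binary classes, $B_{1,2}$ is the squared margin complexity up to a constant. Concatenating the blocks shows that $B_{F,p}\ge B_{1,2}/F$.

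The online stage of OBSCURE starts from $\bar\theta=0$ and predicts with $\bar w=\nabla\frac1{2q}\|\bar\theta\|_{2,q}^2$. An update adds $\eta\bar z$ to $\bar\theta$, for some $\bar z\in\mathcal Z_c$ with $\bar w\cdot\bar z<1$. The stage has converged when $\bar w$ separates $c$. The argument of [19] gives the upper bound below, and the same calculation gives a converse.

**Lemma 1.** *Let $\rho=\eta F^{2/q}$. If the online stage converges on $c$ after $T$ updates, in any order of the examples, then*

$$\frac{B_p(c,\bar\phi)}{2\rho+4\rho^2}\ \le\ T\ \le\ \Big(4+\frac2\rho\Big)B_p(c,\bar\phi).$$

Thus a lower bound on $B_p$ is a lower bound on the actual number of updates whenever $\rho=O(1)$. This includes the choice $\eta=2$ of [19] when $q\gtrsim\log F$. For larger $\rho$ our results still limit the guarantee, but the bound on the updates weakens by a factor of order $\rho^2$.

## 3. The Limit of Adding Kernels

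**Theorem 1.** *For every class $\mathcal C$ with $M$ labels,*

$$D(\mathcal C)\ \lesssim\ B(\mathcal C)\ \lesssim\ D(\mathcal C)\log M .$$

*The upper bound is attained with scalar feature maps. In particular, $B(\mathcal C)\asymp D(\mathcal C)$ for binary classes.*

Take $\eta=F^{-2/q}$ and a binary class. Whatever the kernels, there is a concept on which the online stage cannot converge in fewer than order $D(\mathcal C)$ updates. With the right kernels, order $D(\mathcal C)$ updates suffice for all concepts. Those kernels may be exponentially many, so the upper bound concerns updates and not running time.

The theorem also separates MKL from online learning in general. Lines in the plane over a prime field $\mathbb F_Q$ can be learned with two mistakes, but they have $D\gtrsim\log Q$ [8].

### 3.1. Changing the regularizer

Fix a kernel family. A *block regularizer* is a closed convex function $\Psi$, with values in $[0,\infty]$ and $\Psi(0)=0$, such that

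- $\Psi(\bar w)$ depends only on $\|w^1\|,\dots,\|w^F\|$;
- $\Psi$ is 1-strongly convex with respect to some norm whose dual norm is at most 1 on $\mathcal Z$.

It need not be homogeneous, separable, or symmetric in the kernels. Its *cost* on $\mathcal C$ is

$$G=\max_{c\in\mathcal C}\min\{\Psi(\bar u):\bar u\text{ separates }c\}.$$

The cost is the guarantee delivered by the strong convexity analysis [14]. Indeed, predict with $\nabla\Psi^*(\bar\theta)$ and add $\bar z$ to $\bar\theta$ on each mistake. After $T$ mistakes we have $T-G\le\Psi^*(\bar\theta)\le T/2$, so $T\le2G$.

For $\beta\in[0,\infty)^F$, let $E_\beta=\{\bar w:\sum_j\|w^j\|^2/\beta_j\le1\}$, with $0/0=0$. This is the unit ball associated with the kernel $\sum_j\beta_jK^j$. We say that $\Psi$ *learns kernel weights* if every $\bar u$ with $\Psi(\bar u)<\infty$ lies in some $E_\beta$ on which $\Psi\le\Psi(\bar u)+1$. This holds for every block regularizer of the standard MKL form [22],

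$$\Psi(\bar w)=\inf_\beta\Big\{\sum_j\|w^j\|^2/\beta_j+g(\beta)\Big\},$$

as one sees by rescaling a nearly optimal $\beta$. In particular, $2qF^{2/q}\|\bar w\|_{2,p}^2$ is a block regularizer that learns kernel weights. Its cost is $2\max_cB_p(c,\bar\phi)$.

**Theorem 2.** *Let $\mathcal C$ be any class, with any number of labels, and let $D=D(\mathcal C)$. For every kernel family and every block regularizer, the cost satisfies*

$$G\gtrsim\sqrt D .$$

*If the regularizer learns kernel weights, then*

$$G\gtrsim D/\log^2(2D).$$

So, for binary classes and freely chosen kernels, the $p$-norm is the best strongly convex way to learn kernel weights, up to logarithmic factors. Section 4.2 shows that the square root in the first bound cannot be improved.

### 3.2. From a regularizer to a protocol

To prove Theorem 2 we let Alice, who holds a separator $\bar u$, help Bob to estimate $\bar u\cdot\bar z$. She samples a few kernels, but she cannot afford to name them. Instead she sends hashes, which Bob compares with his own list of likely kernels. This way of decoding a sample is due to Braverman and Rao [6]. What we have to show is that strong convexity alone provides both a sampling distribution for Alice and a short list for Bob.

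Assume $G<\infty$ and put $V=2(G+1)$. For $a\in\mathbb R^F$ define

$$N(a)=\sup\Big\{\sum_j|a_j|\,\|w^j\|:\ \Psi(\bar w)\le G+1\Big\}.$$

For $\bar z\in\mathcal Z$ write $\zeta=(\|z^1\|,\dots,\|z^F\|)$. Let $\zeta_S$ be $\zeta$ with the coordinates outside $S$ set to zero. The first lemma is a change of density in the style of Maurey [18].

**Lemma 2.** *Let $\bar u\ne0$ satisfy $\Psi(\bar u)\le G$, and let $J=\{j:u^j\ne0\}$. There is a positive probability vector $P$ on $J$ such that, for every $\bar z\in\mathcal Z$,*

$$\sum_{j\in J}\|u^j\|^2\zeta_j^2/P_j\le2V .$$

*If $\Psi$ learns kernel weights, $P$ can be chosen so that, for every $\bar z\in\mathcal Z$ and $S\subseteq J$,*

$$\sum_{j\in S}\|u^j\|^2\zeta_j^2/P_j\le N(\zeta_S)^2\le V .$$

The second lemma provides Bob's list. Its size does not depend on $F$.

**Lemma 3.** *For every $\bar z\in\mathcal Z$ and $\delta>0$ there is $\tau\in[0,\infty)^F$ with $\sum_j\tau_j\le2^{4V/\delta^2+2}$, such that $N(\zeta_S)\le\delta$ whenever $\sum_{j\in S}\tau_j<1$.*

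With $\delta$ constant, $O(V)$ samples of $O(V)$ bits each suffice. If $\Psi$ learns kernel weights, the kernels missing from a short list also contribute little variance. Then only a few samples need long hashes, and the total falls to $O(V\log^2V)$.

## 4. Examples

### 4.1. Thresholds

Theorem 1 gives the limit for unboundedly many kernels. For thresholds we can determine the whole curve. Let $\mathcal T_n$ consist of the concepts $c_t$, where $c_t(x)=+1$ if $x\ge t$ and $c_t(x)=-1$ otherwise, for $x,t\in\{0,\dots,n-1\}$.

**Theorem 3.** *Let $n\ge3$, $F\ge1$, $1<p\le2$, and $\Lambda=\ln(e+F/\ln n)$. Then*

$$B_{F,p}(\mathcal T_n)\asymp q\left(\frac{\ln n}{\min\{q,\ \Lambda,\ \ln n\}}\right)^2,\qquad\text{and hence}\qquad \inf_pB_{F,p}(\mathcal T_n)\asymp\frac{\ln^2n}{\min\{\Lambda,\ \ln n\}} .$$

The case $F=1$, $p=2$ is the known order $\ln^2n$ [9]. The rest of the curve shows the following.

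a) Up to $F=O(\ln n)$, additional kernels gain only a constant factor, for every $p$.

b) Beyond that point the effect claimed in [19] does occur, at the rate $1/\ln(F/\ln n)$. It saturates at order $\ln n$, and reaching this value takes $n^{\Omega(1)}$ kernels.

c) For any fixed $p$, the order remains $\ln^2n$ however many kernels are used. The best exponent has $q\asymp\min\{\Lambda,\ln n\}$.

### 4.2. A quadratic gain from a better regularizer

**Theorem 4.** *For every $m\ge1$ there are a total binary class with $D(\mathcal C)\ge m^2/100$, a kernel family, and a block regularizer whose cost on $\mathcal C$ is $O(m)$.*

On this class the $p$-norm bound is $\Omega(m^2)$ for all kernels and all $p$. Every block regularizer that learns kernel weights has cost $\Omega(m^2/\log^2(2m))$.

In the construction, a concept selects $m$ kernels, each from a different group of $2^m$. Any two of the selected kernels determine the others, and a regularizer can exploit this. A one-way protocol cannot, because Bob sees only one group. The regularizer is defined by a variational formula, and we do not claim that it can be evaluated efficiently.

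### 4.3. Hidden matchings

The online stage of OBSCURE is presented in [19] as a more flexible relative of the matrix Perceptron [7]. The latter uses a Schatten norm, which is not a function of the block norms alone. The difference can be exponential.

Let $4\mid n$. The points are the symmetric $n\times n$ matrices $A$ with entries $\pm1$ on a matching of $n/4$ edges and zeros elsewhere. For $s\in\{\pm1\}^n$, the partial concept $c_s$ gives $A$ the label $y\in\{\pm1\}$ if $A_{ik}=ys_is_k$ on every edge.

**Corollary 1.** *On this class of partial concepts, the matrix Perceptron with dual Schatten exponent of order $\log n$ makes $O(\log n)$ mistakes. However, $B(\mathcal C)\gtrsim\sqrt n$, and every block regularizer, with any kernels, has cost $\gtrsim n^{1/4}$.*

Here the Littlestone dimension is $O(\log n)$, and the linear kernel gives $B_{1,2}=O(n)$. For $F\ge n$, the two earlier lower bounds are therefore only $O(\log n)$.

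## 5. Conclusions and Discussion

For binary classes, adding kernels can lower the convergence bound of OBSCURE from the squared margin complexity to the one-way communication complexity, and no further. On total binary classes, the best MKL bound therefore has the same order as the sample complexity of purely private learning with constant parameters. Changing the rule that learns the kernel weights gains at most logarithmic factors. Giving up kernel weights while keeping the block structure can gain a square root. Giving up the block structure can gain an exponential factor on partial classes.

We do not know whether the factor $\log M$ in Theorem 1 or the factor $\log^2(2D)$ in Theorem 2 is necessary. We have also not determined the actual number of updates when $\eta F^{2/q}$ is large, and Theorem 2 concerns the guarantee of a regularizer rather than every algorithm that uses it.

## A. Appendix

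### A.1. Preliminary facts and notations

We write $\epsilon_1,\epsilon_2,\dots$ for independent uniform signs. A sequence is *predictable* if its $t$-th term is a function of $\epsilon_1,\dots,\epsilon_{t-1}$. For a standard Gaussian vector $g$ and $u\ne0$,

$$\mathbb E[\operatorname{sign}(g\cdot u)\,(g\cdot z)]=\sqrt{2/\pi}\ \frac{u\cdot z}{\|u\|},\qquad\mathbb E(g\cdot z)^2=\|z\|^2. \tag{1}$$

We use the following published results.

**Fact 1** ([14]). A closed convex function is 1-strongly convex with respect to a norm if and only if its conjugate $\Phi$ is 1-smooth with respect to the dual norm. For finite convex $\Phi$, the latter is equivalent to
$$\tfrac12[\Phi(\theta+h)+\Phi(\theta-h)]\le\Phi(\theta)+\tfrac12\|h\|_*^2\quad\text{for all }\theta,h.$$
The function $\frac1{2q}\|\cdot\|_{2,q}^2$ is 1-smooth with respect to $\|\cdot\|_{2,q}$.

**Fact 2** ([12]). Suppose Alice knows a distribution $P$ on a finite set and both players know a distribution $P'$ on it. With shared coins, Alice can convey a sample of $P$ by a prefix-free message of expected length $O(1+\mathrm{KL}(P\|P'))$.

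**Fact 3** ([3]). Let $r\ge2$ and $1/r+1/r'=1$. The operator $(Ha)_i=\sum_{k\ne i}a_k/(i-k)$ has norm $\pi\cot(\pi/2r)\le2r$ on $\ell_{r'}(\mathbb Z)$. The same bound holds for sequences of Euclidean vectors: apply it to $(g\cdot a_k)_k$ and average the $r'$-th powers over a Gaussian $g$.

**Fact 4** ([1]). If a class of $\{0,1\}$-valued functions can be learned online with at most $d$ mistakes, then $\mathbb E\sup_h|\sum_{t\le T}\epsilon_th(v_t)|\lesssim\sqrt{dT}$ for $d\ge1$, every $T$, and every predictable sequence $(v_t)$.

### A.2. Proof of Lemma 1

At an update we have $\bar w\cdot\bar z<1$ and $\|\bar z\|_{2,q}\le2F^{1/q}$. By Fact 1, $\|\bar\theta\|_{2,q}^2$ grows by at most
$$2q\eta\,\bar w\cdot\bar z+q\eta^2\|\bar z\|_{2,q}^2\le q\eta(2+4\rho).$$
So at the end $\|\bar\theta\|_{2,q}^2\le Tq\eta(2+4\rho)$.

Any separator satisfies $\eta T\le\bar u\cdot\bar\theta\le\|\bar u\|_{2,p}\|\bar\theta\|_{2,q}$, which gives the upper bound. The final $\bar w$ is itself a separator, and $\|\bar w\|_{2,p}=\|\bar\theta\|_{2,q}/q$. Hence $B_p(c,\bar\phi)\le F^{2/q}\|\bar\theta\|_{2,q}^2/q\le T\rho(2+4\rho)$. ∎

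### A.3. Proof of Theorem 1

**Lower bound.** Fix kernels, an exponent $p$, and separators $\bar u_c$. Put $\Gamma=F^{1/q}\max_c\|\bar u_c\|_{2,p}$. We give a protocol with $O(q\Gamma^2)$ bits.

Alice takes $\bar u=\bar u_c$. Bob, with labels $y<y'$, takes $\bar z=\bar\phi(x,y)-\bar\phi(x,y')$. Then $|\bar u\cdot\bar z|\ge1$, and the sign of $\bar u\cdot\bar z$ determines the answer.

Let $a=\sum_j\|u^j\|$. We have $a\ge1/2$ because $\|z^j\|\le2$, and $a\le\Gamma$ by Hölder's inequality. Put $P_j=\|u^j\|/a$. By Jensen's inequality, the divergence of $P$ from the uniform distribution is

$$\sum_jP_j\ln(FP_j)\le\frac1{p-1}\ln\sum_jP_j(FP_j)^{p-1}=q\ln\frac{F^{1/q}\|\bar u\|_{2,p}}a\le q\ln\frac\Gamma a .$$

Alice conveys $n=\lceil38a^2\rceil$ independent samples $j\sim P$ using Fact 2. With each she sends a continuation bit and the bit $s=\operatorname{sign}(g\cdot u^j)$, where $g$ is a fresh shared Gaussian vector in block $j$. The expected length is $\lesssim a^2(1+q\ln(\Gamma/a))\lesssim q\Gamma^2$.

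Bob takes the sign of the sum of the $n$ terms $s\,(g\cdot z^j)$. By (1), each has mean $\sqrt{2/\pi}\,\bar u\cdot\bar z/a$ and second moment at most 4. By Chebyshev's inequality he errs with probability at most $2\pi a^2/n\le1/6$. Cutting the message at six times the bound on its expected length adds at most $1/6$.

**Upper bound.** Alice's message does not depend on Bob's pair of labels. Repeat an optimal protocol $O(\log M)$ times and take majorities, so that each pair containing $c(x)$ is answered wrongly with probability at most $1/(8M)$. Given only $x$, Bob outputs the label that wins all its pairs, or label 1 if there is none. He outputs $c(x)$ with probability at least $7/8$. Let $b\lesssim D(\mathcal C)\log M$ be the message length, padded so that $b\ge2$.

The new protocol is a mixture of finitely many deterministic ones. Approximating the mixture by rational weights, we may assume that the seed $r$ is uniform on a set of size $S$ and that the success probability is at least $3/4$.

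Use one scalar feature for each seed $r$ and message $\mu$:

$$\phi^{r,\mu}(x,y)=\mathbf 1[\text{Bob outputs }y\text{ on }(x,r,\mu)],\qquad u_c^{r,\mu}=\tfrac2S\,\mathbf 1[\text{Alice sends }\mu\text{ on }(c,r)].$$

The score of a label is twice the probability that Bob outputs it. So $\bar u_c\cdot\bar z\ge2(\frac34-\frac14)=1$ on $\mathcal Z_c$. With $F=S2^b$ and $q=b$,
$$F^{1/q}\|\bar u_c\|_{2,p}=2S^{1/q}\cdot2S^{1/p-1}=4.$$
Hence $B(\mathcal C)\le16b$. ∎

### A.4. Proofs of Lemmas 2 and 3

**A Rademacher bound.** Let $\zeta^{(1)},\dots,\zeta^{(T)}$ be the vectors of block norms of any elements of $\mathcal Z$. Let $\sigma^{(1)},\dots,\sigma^{(T)}\in\{\pm1\}^F$. With products taken coordinatewise, we claim that

$$\mathbb E\,N\Big(\sum_{i\le T}\epsilon_i\sigma^{(i)}\zeta^{(i)}\Big)\le\sqrt{VT}. \tag{2}$$

The conjugate $\Psi^*$ depends only on the block norms. So $\varphi(a)=\Psi^*(a_1e_1,\dots,a_Fe_F)$ does not depend on the choice of unit vectors $e_j$ in the blocks. Given $\bar z\in\mathcal Z$ and $\sigma$, choose $e_j$ with $z^j=\sigma_j\zeta_je_j$. Fact 1 gives

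$$\tfrac12[\varphi(a+t\sigma\zeta)+\varphi(a-t\sigma\zeta)]\le\varphi(a)+t^2/2 .$$

Moreover $\varphi(0)=0$, and $\varphi\ge N-V/2$ by the definition of the conjugate. Applying the display $T$ times shows that $t$ times the left side of (2) is at most $V/2+Tt^2/2$. Taking $t=\sqrt{V/T}$ proves (2).

**Proof of Lemma 2.** Let $\mu$ be any distribution on $\mathcal Z$. Apply (2) to independent draws from $\mu$, with all entries of the $\sigma^{(i)}$ equal to 1. Since $\Psi(\bar u)\le G$,

$$\sum_j\|u^j\|\ \mathbb E\Big|T^{-1/2}\sum_{i\le T}\epsilon_i\zeta_j^{(i)}\Big|\le\sqrt V .$$

Letting $T\to\infty$, the central limit theorem gives $\sum_j\|u^j\|(\mathbb E_\mu\zeta_j^2)^{1/2}\le\sqrt{\pi V/2}$. Therefore

$$\inf_P\ \mathbb E_\mu\sum_{j\in J}\frac{\|u^j\|^2\zeta_j^2}{P_j}=\Big(\sum_{j\in J}\|u^j\|(\mathbb E_\mu\zeta_j^2)^{1/2}\Big)^2\le\frac{\pi V}2<2V .$$

The expression is convex in $P$ and linear in $\mu$, and $\mu$ ranges over a compact simplex. Sion's minimax theorem gives one $P$ that works for all $\bar z$.

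Now suppose that $\Psi$ learns kernel weights. Take $\beta$ with $\bar u\in E_\beta\subseteq\{\Psi\le G+1\}$. Let $s=\sum_{j\in J}\|u^j\|^2/\beta_j\in(0,1]$ and $P_j=\|u^j\|^2/(s\beta_j)$. Then

$$\sum_{j\in S}\frac{\|u^j\|^2\zeta_j^2}{P_j}\le\sum_{j\in S}\beta_j\zeta_j^2=\Big(\sup_{\bar w\in E_\beta}\sum_{j\in S}\zeta_j\|w^j\|\Big)^2\le N(\zeta_S)^2 .$$

Finally, $N(\zeta_S)\le N(\zeta)\le\sqrt V$ by (2) with $T=1$. ∎

**Proof of Lemma 3.** Call $S$ *heavy* if $N(\zeta_S)>\delta$. Let $L$ be the minimum of $\sum_j\tau_j$ over all $\tau\ge0$ that give weight at least 1 to every heavy set. Put $T=\lfloor4V/\delta^2\rfloor+1$. It suffices to show that $L<2^{T+1}$, so suppose otherwise.

By linear programming duality, there is a distribution on heavy sets under which each $j$ is included with probability at most $1/L$. Draw independent sets $S_e$ from it, one for each $e\in\{\pm1\}^T$. Define the disjoint sets
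$$S'_e=S_e\setminus\bigcup_{e'\ne e}S_{e'}.$$

Given $S_e$, each of its elements remains in $S'_e$ with probability at least $1-2^T/L\ge1/2$. Evaluating the supremum in $N$ at a vector $\bar w$ that witnesses that $S_e$ is heavy, we get $\mathbb E\,N(\zeta_{S'_e})\ge\delta/2$.

Set $\sigma^{(i)}_j=e_i$ for $j\in S'_e$, and $\sigma^{(i)}_j=1$ on the remaining coordinates. With $\epsilon=(\epsilon_1,\dots,\epsilon_T)$, the vector $\sum_i\epsilon_i\sigma^{(i)}\zeta$ equals $T\zeta$ on $S'_\epsilon$. Since $N$ is monotone in the absolute values of the coordinates, averaging (2) over the sets gives $T\delta/2\le\sqrt{VT}$. This contradicts the choice of $T$. ∎

### A.5. Proof of Theorem 2

Assume $G<\infty$. By strong convexity, a separator satisfies $\Psi(\bar u)\ge\frac12(\bar u\cdot\bar z)^2\ge\frac12$ for $\bar z\in\mathcal Z_c$. Hence $3\le V\le6G$. It suffices to prove $D\lesssim V^2$ in general, and $D\lesssim V\log^2V$ when $\Psi$ learns kernel weights.

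Alice holds a separator $\bar u$ with $\Psi(\bar u)\le G$, together with $J$ and $P$ from Lemma 2. As in A.3, Bob holds $\bar z\in\mathcal Z$ with $|\bar u\cdot\bar z|\ge1$, and he needs the sign of $\bar u\cdot\bar z$. Write $b_j=\|u^j\|\zeta_j$.

**Parameters.** The protocol has levels $\ell=1,\dots,K$.

- In the general case, $K=1$, $\delta_1=1/4$ and $v_1=2V$.
- If $\Psi$ learns kernel weights, $K=\lceil\log_2(16V)\rceil$, $\delta_\ell^2=2^{-\ell}V$ and $v_\ell=2^{1-\ell}V$.

In both cases $\delta_K\le1/4$ and $v_\ell\ge1/16$. Bob sets $\tau^0=0$, and obtains $\tau^\ell$ by adding to $\tau^{\ell-1}$ the vector of Lemma 3 for $\delta_\ell$. Thus $\sum_j\tau_j^\ell\le L_\ell$, where $L_\ell=K2^{4V/\delta_\ell^2+2}$ is known to both players.

Let $S_\ell=\{j\in J:\tau_j^\ell<P_j\}$, so that $S_0=J$. The $\tau^\ell$-weight of $S_\ell$ is less than 1. Lemmas 3 and 2 therefore give

$$N(\zeta_{S_\ell})\le\delta_\ell,\qquad\sum_{j\in S_{\ell-1}}b_j^2/P_j\le v_\ell\qquad(1\le\ell\le K). \tag{3}$$

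For $j\in J$, Alice computes $a_j=\sqrt{\pi/2}\,\|u^j\|/P_j$ and $k_j=\lceil\log_2a_j\rceil$.

**The protocol.** Level $\ell$ consists of $n_\ell=\lceil200Kv_\ell\rceil$ independent rounds. Put $n=\sum_\ell n_\ell$. In each round the shared coins provide, independently, a uniform $\xi_j\in(0,1)$ and a Gaussian $g_j$ for each block, and a random hash function $h$ on pairs $(j,k)$ with $k\in\mathbb Z$.

1. For each $j\in J$ with $\xi_j\le P_j$, independently with probability $a_j2^{-k_j}$, Alice sends $h(j,k_j)$ and $s_j=\operatorname{sign}(g_j\cdot u^j)$.
2. Bob lists all pairs $(j,k)$ with $\tau_j^{\ell-1}<\xi_j\le\tau_j^\ell$ and $1/8\le2^k\zeta_j\le64V$.
3. For each listed pair whose hash arrives with a sign $s$, he adds $2^ks\,(g_j\cdot z^j)$ to the value of the round.

Bob averages the values within each level, adds the $K$ averages, and takes the sign.

**Collisions.** A collision is a pair sent by Alice and a different pair listed by Bob, in the same round, with equal hashes. For each $j$, Bob lists at most $m_0=\log_2(512V)+1$ exponents. The variables $\xi_j$ are independent and $\sum_jP_j=1$. So the expected number of combinations of a sent pair and a listed pair in a round is at most $m_0(L_\ell+1)$.

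At level $\ell$ we use hashes of length

$$\lceil\log_2(10\,n\,m_0(L_\ell+1))\rceil\lesssim V/\delta_\ell^2+\log V .$$

Then the probability of any collision is at most $1/10$. We next analyze the ideal estimate $\hat Y$ in which pairs are compared directly. Bob's estimate equals $\hat Y$ unless there is a collision.

**Variance.** Let $J'=\{j\in J:1/8\le2^{k_j}\zeta_j\le64V\}$ and
$$\omega_{j\ell}=\min(P_j,\tau_j^\ell)-\min(P_j,\tau_j^{\ell-1}).$$
The ideal value of a round of level $\ell$ is
$$Y=\sum_{j\in J'}I_j\,2^{k_j}s_j\,(g_j\cdot z^j).$$
Here the $I_j$ are independent Bernoulli variables of mean $\omega_{j\ell}a_j2^{-k_j}$, independent of the Gaussians. We have $\omega_{j\ell}\le P_j$, and $\omega_{j\ell}=0$ outside $S_{\ell-1}$. By (1), (3) and $2^{k_j}<2a_j$,

$$\mathbb EY=\sum_{j\in J'}\frac{\omega_{j\ell}}{P_j}\,u^j\cdot z^j,\qquad\operatorname{Var}Y\le\sum_{j\in S_{\ell-1}}2P_ja_j^2\zeta_j^2\le\pi v_\ell .$$

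Hence $\operatorname{Var}\hat Y\le\sum_\ell\pi v_\ell/n_\ell\le\pi/200$.

**Bias.** The sum $\sum_\ell\omega_{j\ell}/P_j$ lies in $[0,1]$, and it equals 1 for $j\notin S_K$. Therefore

$$|\mathbb E\hat Y-\bar u\cdot\bar z|\le\sum_{j\in S_K}b_j+\sum_{j\in J\setminus J'}b_j .$$

There are three contributions.

- The first sum is at most $N(\zeta_{S_K})\le1/4$.
- If $2^{k_j}\zeta_j<1/8$, then $b_j<P_j/8$. These indices contribute at most $1/8$.
- If $2^{k_j}\zeta_j>64V$, then $b_j/P_j>64V/\sqrt{2\pi}>16V$. These indices contribute at most $\sum_jb_j^2/(16VP_j)\le1/8$, by Lemma 2.

So the bias is at most $1/2$. By Chebyshev's inequality, $\hat Y$ fails to have the sign of $\bar u\cdot\bar z$ with probability at most $4\pi/200<1/15$.

**Length.** Alice sends at most one pair per round in expectation. Including delimiters, the expected length is

$$\lesssim\sum_{\ell=1}^KKv_\ell\,(V/\delta_\ell^2+\log V).$$

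This is $O(V^2)$ in the general case. When $\Psi$ learns kernel weights, it is $O(KV\sum_\ell(1+2^{-\ell}\log V))=O(V\log^2V)$. Cut the message at ten times this bound. The total error is at most $1/15+1/10+1/10<1/3$. ∎

### A.6. Proof of Theorem 3

Put $\kappa=\min\{q,\Lambda,\ln n\}\ge1$. We show that the best value of $\Gamma=F^{1/q}\max_t\|\bar u_t\|_{2,p}$, where $\bar u_t$ separates $c_t$, has order $\ln n/\kappa$. This is the first formula. The second follows by minimizing over $q\ge2$.

**Upper bound.** A construction with $F'\le F$ kernels suffices. Indeed, copy each kernel $k=\lfloor F/F'\rfloor$ times, split each $u^j$ equally among its copies, and pad with zero kernels. This multiplies $\|\bar u\|_{2,p}$ by $k^{-1/q}$. Since $F\le2kF'$, the value of $\Gamma$ grows by at most $\sqrt2$.

For an integer $b\ge1$, let $L=\lceil\log_2(2n)/b\rceil$. Let $x_1,\dots,x_L$ and $t_1,\dots,t_L$ be the base-$2^b$ digits of $2x+1$ and $2t$, most significant first. With $\operatorname{sign}0=0$,

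$$c_t(x)=\sum_{\ell=1}^L\mathbf 1[x_{<\ell}=t_{<\ell}]\operatorname{sign}(x_\ell-t_\ell).$$

Take orthonormal vectors $e$ indexed by prefixes. For each position $\ell$ and digit $d$, put

$$\phi'^{\ell,d}(x)=\operatorname{sign}(x_\ell-d)\,e_{x_{<\ell}},\qquad u_t^{\ell,d}=\mathbf 1[d=t_\ell]\,e_{t_{<\ell}} .$$

Then $\bar u_t$ separates $c_t$, there are $F'=L2^b$ kernels, and $F'^{1/q}\|\bar u_t\|_{2,p}=L2^{b/q}$.

If $\kappa<4$, take $b=1$, concatenate the blocks, and divide the feature map by $\sqrt{2L}$. This gives one kernel with separators of norm $\sqrt2L\lesssim\ln n/\kappa$.

If $\kappa\ge4$, take $b=\lfloor\kappa\rfloor$. Then $L\le\ln n$ and $2^b\le e^b-e\le F/\ln n$, so $F'\le F$. Also $L2^{b/q}\le2L\lesssim\ln n/\kappa$.

**Lower bound.** Fix any kernels and separators. As in A.3, $1/2\le\sum_j\|u_t^j\|\le\Gamma$ for every $t$.

Let $I=\{t_1<\dots<t_m\}$ be any set of thresholds, and put $\bar z_i=\bar\phi(t_i,+1)-\bar\phi(t_i,-1)$. Then $\bar u_{t_k}\cdot\bar z_i$ is at least 1 for $i>k$, and at most $-1$ for $i<k$. Hence

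$$\sum_{i\ne k}\frac{\bar u_{t_k}\cdot\bar z_i}{i-k}\ge\sum_{i\ne k}\frac1{|i-k|}=2m\sum_{d=2}^m\frac1d\ge m\ln m .$$

Bound the left side block by block, using Hölder's inequality, Fact 3 and $\|z_i^j\|\le2$. For every $r\ge2$ we obtain

$$\ln m\le4r\sum_j\Big(\frac1m\sum_{t\in I}\|u_t^j\|^{r'}\Big)^{1/r'}. \tag{4}$$

Take $r=q$ and all $n$ thresholds. By Hölder's inequality over $j$, the sum in (4) is at most $\Gamma$. Thus $\Gamma\ge\ln n/(4q)$.

It remains to prove $\Gamma\gtrsim\ln n/\Lambda$. Let $k=\lfloor\ln n/(20\Lambda)\rfloor$. If $k=0$, this follows from $\Gamma\ge1/2$. Otherwise $k\ge\ln n/(40\Lambda)$. Then $A=1+F/k$ satisfies $A\le40\Lambda e^\Lambda$, so $\ln(eA)\le6\Lambda$.

Assign to each $t$ the integer vector with entries $n_j=\lfloor k\|u_t^j\|/\Gamma\rfloor$. These entries are nonnegative and sum to at most $k$. The number of such vectors is

$$\binom{F+k}k\le(eA)^k\le e^{6\Lambda k}\le\sqrt n .$$

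So some set $I$ of $m\ge\sqrt n$ thresholds shares one vector. For $t\in I$ we have $\|u_t^j\|\le a_j$, where $a_j=(n_j+1)\Gamma/k$ and $\sum_ja_j\le A\Gamma$. The sum in (4) is therefore at most

$$\sum_ja_j^{1/r}\Big(\frac1m\sum_{t\in I}\|u_t^j\|\Big)^{1/r'}\le(A\Gamma)^{1/r}\,\Gamma^{1/r'}=A^{1/r}\Gamma .$$

With $r=6\Lambda$ we have $A^{1/r}\le e$, and (4) gives $\frac12\ln n\le24e\Lambda\Gamma$. Altogether,
$$\Gamma\gtrsim\max\{1,\ \ln n/q,\ \ln n/\Lambda\}=\ln n/\kappa.\qquad∎$$

### A.7. Proof of Theorem 4

**The class.** Let $b=\lfloor m^2/100\rfloor$ and choose a prime $Q\ge100\cdot2^bm^2$. Write $[m]=\{1,\dots,m\}$ and let $\mathbb X=[m]\times\mathbb F_Q\times[m]$. To each of the $Q^2$ affine functions $f$ on $\mathbb F_Q$ we attach a matrix $s_f\in\{0,1\}^{m\times m}$. Define

$$c_f(i,a,\ell)=\begin{cases}+1&\text{if }a=f(i)\text{ and }s_f(i,\ell)=1,\\-1&\text{otherwise.}\end{cases}$$

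**Communication.** Draw the matrices independently and uniformly. In a deterministic $b$-bit protocol, Bob's strategy is a list of $2^b$ labelings of $\mathbb X$. Fix such a list. Let $X_f$ be the largest fraction of the $m^2$ points $(i,f(i),\ell)$ on which one of its labelings agrees with $c_f$.

The variables $X_f\in[0,1]$ are independent. The sub-Gaussian maximal inequality gives
$$\mathbb EX_f\le\tfrac12+\sqrt{b\ln2/(2m^2)}<0.56.$$
By Hoeffding's inequality, their average reaches $2/3$ with probability at most $e^{-Q^2/50}$. There are $2^{2^bm^2Q}\le2^{Q^2/100}$ lists. So we can fix matrices for which no list has average at least $2/3$.

A randomized $b$-bit protocol with success probability $2/3$ would yield such a list, by fixing its coins. Hence $D(\mathcal C)\ge b+1\ge m^2/100$.

**The kernels.** We use scalar features. Let $\phi'^0=1$, and for $(i,a,s)\in[m]\times\mathbb F_Q\times\{0,1\}^m$ let

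$$\phi'^{(i,a,s)}(i',a',\ell)=\mathbf 1[(i,a)=(i',a')]\,s_\ell .$$

With $e_j$ the coordinate vectors, $\bar u_f=-e_0+2\sum_ie_{(i,f(i),s_f(i,\cdot))}$ satisfies $\bar u_f\cdot\bar\phi'(x)=c_f(x)$. So it separates $c_f$.

Call the coordinates with a given $(i,a)$ a *cell*. Let $\mathcal U$ contain all vectors obtained from some $\bar u_f$ by changing signs of coordinates. Let $\mathcal V$ contain all vectors with entries in $\{0,\pm1\}$ that are supported on coordinate 0 and a single cell. Both sets are invariant under sign changes. Moreover, $\mathcal V$ contains $\mathcal Z$ and spans $\mathbb R^F$.

For $u\in\mathcal U$ and $v\in\mathcal V$, put $h_u(v)=\mathbf 1[u\cdot v-u_0v_0=2]$. Then

$$u\cdot v=u_0v_0+2h_u(v)-2h_u(-v).$$

The class $\{h_u\}$ can be learned with $2m+3$ mistakes, as follows.

1. Predict 0 until the first mistake. It reveals a cell $(i_1,f(i_1))$.
2. On this cell, run the Halving algorithm over the $2^{m+1}$ choices of position and sign of the nonzero entry of $u$. This costs at most $m+1$ mistakes. Predict 0 elsewhere.
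3. A mistake elsewhere reveals $(i_2,f(i_2))$ with $i_2\ne i_1$, and so determines $f$. Halving over the signs in the $m$ cells costs at most $m$ further mistakes.

Define the seminorm $\nu(\theta)=\max_{u\in\mathcal U}u\cdot\theta$. By Fact 4, there is $d$ with $1\le d\lesssim m$ such that

$$\mathbb E\,\nu\Big(\sum_{t\le T}\epsilon_tv_t\Big)\le\sqrt{dT} \tag{5}$$

for every $T$ and every predictable sequence in $\mathcal V$.

**The regularizer.** We use the martingale renorming method of [20, 21]. We include the argument because we need invariance under sign changes and no logarithmic loss. Define

$$\Phi(\theta)=\sup\ \mathbb E\Big[\nu\Big(\theta+\sum_{t\le T}\epsilon_t\alpha_tv_t\Big)-\frac12\sum_{t\le T}\alpha_t^2\Big],$$

where the supremum is over $T\ge0$ and predictable $\alpha_t\ge0$ and $v_t\in\mathcal V$.

We first show that $\Phi(0)\le\sqrt5\,d$. By continuity, we may assume that all $\alpha_t$ are multiples of some $\delta\in(0,1]$. Replace step $t$ by a simple random walk with steps $\pm\delta v_t$, run until its displacement is $\pm\alpha_tv_t$. The final position has the same distribution as before. The total number of small steps is a stopping time $T'$ with $\delta^2\,\mathbb ET'=\mathbb E\sum_t\alpha_t^2$.

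Split the small steps into consecutive groups of $n=\lceil4d/\delta^2\rceil$. Condition on the past at the start of a group. By (5), the displacement of the group has expected $\nu$ at most $\delta\sqrt{dn}$. By Jensen's inequality, this remains true if the walk may stop inside the group. The expected number of groups started is at most $1+\mathbb ET'/n$. Since $4d\le\delta^2n\le5d$, the triangle inequality gives

$$\mathbb E\,\nu\Big(\sum_t\epsilon_t\alpha_tv_t\Big)\le\delta\sqrt{dn}\,\Big(1+\frac{\mathbb ET'}n\Big)\le\sqrt5\,d+\frac12\,\mathbb E\sum_t\alpha_t^2 .$$

This proves the claim. It follows that $\nu\le\Phi\le\nu+\sqrt5\,d$.

The function $\Phi$ is convex and invariant under sign changes, so its minimum is at 0. Prepending one step to the walks in its definition gives

$$\tfrac12[\Phi(\theta+\alpha v)+\Phi(\theta-\alpha v)]\le\Phi(\theta)+\alpha^2/2\qquad(v\in\mathcal V).$$

By convexity, this extends to all $v\in\operatorname{conv}\mathcal V$. So $\Phi$ is 1-smooth for the norm with unit ball $\operatorname{conv}\mathcal V$, and this norm is at most 1 on $\mathcal Z$.

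Let $\Psi=\Phi^*+\Phi(0)$. It is nonnegative, vanishes at 0, and depends only on the absolute values of the coordinates. By Fact 1 it is a block regularizer. Finally, $\Phi\ge\nu$ implies $\Phi^*(\bar u_f)\le0$. Hence the cost of $\Psi$ is at most $\Phi(0)\le\sqrt5\,d=O(m)$. ∎

### A.8. Proof of Corollary 1

The communication problem of this class is the $\alpha$-Partial Matching problem of [11] with $\alpha=1/4$. It is proved there that, for $\alpha\le1/4$, its bounded-error classical one-way complexity is $\Omega(\sqrt{n/\alpha})$, also with shared coins. Theorems 1 and 2 give the two lower bounds.

For the upper bound, $W=2ss^\top/n$ satisfies $\operatorname{tr}(WA)=c_s(A)$ on the domain of $c_s$. All its Schatten norms equal 2, and $A$ has Schatten-$r$ norm at most $n^{1/r}$. The matrix Perceptron with dual exponent $r$ makes $O(r\,\|W\|_{S_{r'}}^2\max_A\|A\|_{S_r}^2)$ mistakes [7, 14]. This is $O(rn^{2/r})$, which is $O(\log n)$ for an even integer $r\asymp\log n$. ∎
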